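# Sharp parameter conditions for an inertial self-adaptive primal-dual algorithm for split common fixed-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial self-adaptive primal-dual algorithm of Zhao and Li for consistent split common fixed-point problems of quasi-nonexpansive operators in Hilbert spaces, under the usual demiclosedness assumption. To parameter sequences satisfying mild boundedness conditions we attach a real number $\mu$ that does not depend on the problem. If $\mu>0$, the iterates converge weakly to a solution of every such problem if and only if the dual weights $\lambda_k$ are not summable. This needs no on-line rule for the inertia, no monotonicity of the parameters and no positive lower bound on $\lambda_k$. If $\mu<0$ and $\inf\lambda_k>0$, the iterates are unbounded for some problem in the plane. The case $\mu=0$ is left open in general. For constant parameters with inertial factor in $(0,1)$, we obtain explicit necessary and sufficient conditions that also settle this case.

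**Keywords.** Split common fixed-point problem; Quasi-nonexpansive operator; Inertial technique; Dual variable; Weak convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. For $U:H_1\to H_1$ and $T:H_2\to H_2$ with fixed point sets $F(U)$ and $F(T)$, the split common fixed-point problem (SCFP) of Censor and Segal [1] asks for a point $x$ with
$$x\in F(U),\qquad Ax\in F(T).\tag{1.1}$$
For metric projections $U=P_C$ and $T=P_Q$, this is the split feasibility problem (SFP), for which Byrne [2] introduced the CQ algorithm. Moudafi [3] treated (1.1) for quasi-nonexpansive operators, and López et al. [4] gave stepsizes for the SFP that do not involve $\|A\|$. Following the primal-dual fixed point method of [5], Zhao and Hou [6] combined such stepsizes with a dual variable.

Zhao and Li [7] added inertia. With $U_{\alpha_1}=(1-\alpha_1)I+\alpha_1U$ and $T_{\alpha_2}=(1-\alpha_2)I+\alpha_2T$, their iteration is
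$$\begin{cases}y_k=x_k+\beta_k(x_k-x_{k-1}),\\ u_k=y_k-\gamma_kA^*(I-T_{\alpha_2})Ay_k,\\ \omega_{k+1}=(I-U_{\alpha_1})\big(u_k+(1-\lambda_{k+1})\omega_k\big),\\ x_{k+1}=u_k-\lambda_{k+1}\omega_{k+1},\end{cases}\tag{1.2}$$
where
$$\gamma_k=\frac{\rho_k\|(I-T_{\alpha_2})Ay_k\|^2}{\|A^*(I-T_{\alpha_2})Ay_k\|^2}\tag{1.3}$$
if the numerator is nonzero, and $\gamma_k=\gamma>0$ otherwise. Their main theorem concerns consistent problems with $U,T$ quasi-nonexpansive and $I-U$, $I-T$ demiclosed at the origin. It gives weak convergence when $\alpha_1\in(0,\frac12]$, $\alpha_2\in(0,1)$, $\{\alpha_2\rho_k\}$ stays in a compact subset of $(0,1)$, $\{\lambda_k\}\subset(0,1]$ is nonincreasing with a positive limit, and an on-line rule enforces
$$0\le\beta_k\le\eta<1,\qquad \sum_{k\ge2}\beta_k\big(\|x_k-x_{k-1}\|^2+\|\omega_{k-1}\|^2\big)<\infty .\tag{1.4}$$

On-line rules can be avoided in methods without a dual variable; see [8, 9] and, for the SFP, [10, 11]. The closest result is that of Maulén, Fierro and Peypouquet [12]. They treat inertial Krasnoselskii–Mann iterations of quasi-nonexpansive operators with nondecreasing inertial factors. For limiting inertia $\beta$ and relaxation $\vartheta$, their condition is
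$$\vartheta(1-\beta+2\beta^2)<(1-\beta)^2.\tag{1.5}$$
For convex minimization, an inertial primal-dual fixed point method was studied in [13]. Li and Yan [14] enlarged the normalized dual step bound of the method in [5] from $1$ to the optimal value $4/3$. The results mentioned here do not determine when (1.2) converges.

We answer this question, apart from a critical case, by the sign of one number $\mu$. Under the boundedness conditions (A3) below, $\mu>0$ and $\sum\lambda_k=\infty$ imply weak convergence (Theorem 3.1). Convergence can fail if $\sum\lambda_k<\infty$, or if $\mu<0$ and $\inf\lambda_k>0$ (Theorem 3.2). Theorem 3.3 treats the rule (1.4) and contains the theorem of [7]. Theorem 3.4 gives the exact region of constant parameters with $0<\beta<1$. The negative results concern the class of quasi-nonexpansive operators and are not claimed for projections.

Several ideas come from earlier work. The weights $t_k$ below are those of Attouch and Cabot [9]. The frequency-domain use of quadratic constraints is as in [15], and the converse theorem is in the spirit of the lossless S-procedure [16]. Counterexamples are obtained by interpolating a bad trajectory, as in [17].

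Section 2 collects three elementary lemmas. Section 3 contains the main results, Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Let $H$ be a real Hilbert space.

**Definition 2.1.** An operator $V:H\to H$ is *quasi-nonexpansive* if $F(V)\ne\emptyset$ and $\|Vx-z\|\le\|x-z\|$ for all $x\in H$, $z\in F(V)$. The operator $I-V$ is *demiclosed at the origin* if $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$ imply $x\in F(V)$.

The fixed point set of a quasi-nonexpansive operator is closed and convex. Expanding $\|Vx-z\|^2\le\|x-z\|^2$ gives the next lemma.

**Lemma 2.1** (cf. [3]). *If $V$ is quasi-nonexpansive, $\alpha>0$ and $V_\alpha=(1-\alpha)I+\alpha V$, then $\|x-V_\alpha x\|^2\le2\alpha\langle x-z,x-V_\alpha x\rangle$ for $x\in H$, $z\in F(V)$.*

**Lemma 2.2** (Opial [18]). *Let $\emptyset\ne\Gamma\subset H$. If $\lim\|x_k-z\|$ exists for each $z\in\Gamma$ and all weak cluster points of $\{x_k\}$ lie in $\Gamma$, then $\{x_k\}$ converges weakly to a point of $\Gamma$.*

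**Lemma 2.3.** *Let $\beta_k\ge0$ and suppose that $t_k:=1+\beta_k+\beta_k\beta_{k+1}+\cdots\le M$ for all $k$. Then $t_k=1+\beta_kt_{k+1}$ and $\beta_k\cdots\beta_{k+n-1}\le M(1-1/M)^n$.*

*Proof.* The identity is immediate. It gives $\beta_k\le(1-1/M)t_k/t_{k+1}$, and we multiply these inequalities. □

## 3. The self-adaptive inertial algorithm and its convergence

Put $\alpha=\alpha_1$, $\sigma_k=\alpha_2\rho_k$ and $a_k=1/\sigma_k-1$. We use the following assumptions.

**(A1)** $U$ and $T$ are quasi-nonexpansive, $I-U$ and $I-T$ are demiclosed at the origin, and $A\neq0$.

**(A2)** The solution set $\Gamma$ of (1.1) is nonempty.

**(A3)** $\alpha_1,\alpha_2>0$, and there is $M\ge1$ such that, for all $k\geq 1$,
$$\beta_k\ge0,\quad t_k\le M,\quad 1/M\le\sigma_k\le M,\quad 0<\lambda_k\le M,\quad\lambda_{k+1}\le M\lambda_k .$$

A problem satisfying (A1) and (A2) is called *admissible*. Assumption (A3) is in force throughout.

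**Algorithm 3.1.**
*Initialization:* Choose parameters satisfying (A3), $\gamma>0$ and $x_0,x_1,\omega_1\in H_1$.
*Iterative step:* For $k\ge1$, compute $\omega_{k+1}$ and $x_{k+1}$ by (1.2) and (1.3).

**Remark 3.1.** (A3) holds if $0\le\beta_k\le\eta<1$, $\{\rho_k\}$ stays in a compact subset of $(0,\infty)$, and $\{\lambda_k\}$ either does the same or is positive and nonincreasing.

For any sequence $f=\{(d_k,\omega_k)\}_{k\ge1}$ in $H\times H$, define
$$\begin{aligned}g_k&=\beta_kd_k-d_{k+1}-\lambda_{k+1}\omega_{k+1},\qquad e_k=\|d_k\|^2+\lambda_k\|\omega_k\|^2,\\ D_k&=a_k\|g_k\|^2+\lambda_{k+1}\big(\tfrac1\alpha-\lambda_{k+1}\big)\|\omega_{k+1}\|^2-2\lambda_{k+1}(1-\lambda_{k+1})\langle\omega_k,\omega_{k+1}\rangle,\\ q_k&=t_{k+1}\big(D_k-\beta_k(1+\beta_k)\|d_k\|^2\big).\end{aligned}$$
By (A3), there is $K_0$, depending only on $\alpha$ and $M$, such that
$$|q_k|+\|g_k\|^2\le K_0(e_k+e_{k+1}).\tag{3.1}$$
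Write $N(f)=\sum e_k$ and, when this is finite, $E(f)=\sum q_k$.

**Definition 3.1.** For $m\ge2$, let $\mu_m$ be the infimum of $E(f)$ over finitely supported sequences in $\mathbb R\times\mathbb R$ with $N(f)=1$ and $f_k=0$ for $k<m$. The numbers $\mu_m$ are nondecreasing and bounded. Their limit $\mu$ is the *index* of the parameters.

Below, $K$ denotes a constant that is independent of the running index and may change between lines. Given arbitrary sequences $\{x_k\}_{k\ge0}$ and $\{\omega_k\}_{k\ge1}$ in $H$, we take $d_k=x_k-x_{k-1}$ and set
$$y_k=x_k+\beta_kd_k,\qquad u_k=x_{k+1}+\lambda_{k+1}\omega_{k+1},\qquad v_k=u_k+(1-\lambda_{k+1})\omega_k .$$
Then $g_k=y_k-u_k$, and the notation agrees with (1.2). For $z\in H$, put
$$\phi_k=\|x_k-z\|^2,\qquad\Psi_k=\phi_{k-1}+t_k(\phi_k-\phi_{k-1}),$$
$$S_k=2\langle y_k-z,g_k\rangle-\frac{\|g_k\|^2}{\sigma_k},\qquad S_k'=2\langle v_k-z,\omega_{k+1}\rangle-\frac{\|\omega_{k+1}\|^2}{\alpha}.$$
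Note that
$$\phi_k=(1-1/t_k)\phi_{k-1}+\Psi_k/t_k\tag{3.2}$$
is a convex combination.

**Lemma 3.1.** *For arbitrary sequences and every $z\in H$,*
$$\Psi_{k+1}=\Psi_k-q_k-t_{k+1}(S_k+\lambda_{k+1}S_k').\tag{3.3}$$

*Proof.* Expanding the squares gives
$$\begin{aligned}\|y_k-z\|^2&=\phi_k+\beta_k(\phi_k-\phi_{k-1})+\beta_k(1+\beta_k)\|d_k\|^2,\\ \|u_k-z\|^2&=\|y_k-z\|^2-S_k-a_k\|g_k\|^2,\\ \phi_{k+1}&=\|u_k-z\|^2-\lambda_{k+1}S_k'-(D_k-a_k\|g_k\|^2).\end{aligned}$$
By Lemma 2.3, $\Psi_{k+1}-\Psi_k=t_{k+1}[\phi_{k+1}-\phi_k-\beta_k(\phi_k-\phi_{k-1})]$. Substitution gives (3.3). □

**Lemma 3.2.** *For an admissible problem, Algorithm 3.1 is well defined. Its iterates satisfy $S_k\ge0$ if $Az\in F(T)$, and $S_k'\ge0$ if $z\in F(U)$. Moreover,*
$$\|A\|\,\|g_k\|\ge\sigma_k\|(I-T)Ay_k\|.\tag{3.4}$$

*Proof.* Let $r=(I-T_{\alpha_2})Ay_k$. If $Az\in F(T)$, Lemma 2.1 gives $2\langle y_k-z,A^*r\rangle\ge\|r\|^2/\alpha_2$. Hence $r\ne0$ implies $A^*r\ne0$. Since $g_k=\gamma_kA^*r$ and $\|g_k\|^2=\gamma_k\rho_k\|r\|^2$, we get $S_k\ge0$. For $r\neq0$ we have $\|g_k\|=\rho_k\|r\|^2/\|A^*r\|$, which gives (3.4). Finally, $S_k'\ge0$ is Lemma 2.1 for $U$ at $v_k$. □

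**Lemma 3.3.** *Let $f$ be any sequence in $H\times H$ and let $2\le m\le n$. Let $f^{m,n}$ vanish for $k<m$, agree with $f$ for $m\le k\le n+1$, and be continued by $d_{k+1}=\beta_kd_k$, $\omega_{k+1}=0$ for $k\ge n+1$. Then*
$$K_0e_m+\sum_{k=m}^nq_k\ \ge\ E(f^{m,n})\ \ge\ \mu_mN(f^{m,n}).\tag{3.5}$$
*In particular, if $\mu_m\ge0$, then with $\delta=\mu_m$,*
$$\sum_{k=1}^nq_k\ge\delta\sum_{k=1}^{n+1}e_k-K\qquad\text{for all }n.\tag{3.6}$$

*Proof.* Lemma 2.3 gives $N(f^{m,n})<\infty$. For $f^{m,n}$, the terms $q_k$ with $k<m-1$ vanish, and $q_{m-1}\le K_0e_m$. For $k\ge n+1$ we have $g_k=0$ and $\omega_{k+1}=0$, so $q_k\le0$. This proves the first inequality.

By (3.1) and density, $E\ge\mu_mN$ on all real sequences with finite $N$ that vanish for $k<m$. Summing over the coordinates in an orthonormal basis proves the second inequality. □

**Lemma 3.4.** *Suppose that the iterates for an admissible problem satisfy (3.6) with some $\delta\ge0$.*

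(i) *The sequence $\{x_k\}$ is bounded and $\sup_n\sum_{k\le n}q_k<\infty$.*

(ii) *If $\delta>0$, then $\sum e_k<\infty$. If also $\sum\lambda_k=\infty$, then $\{x_k\}$ converges weakly to a point of $\Gamma$.*

*Proof.* (i) Let $z\in\Gamma$. By (3.3), (3.6) and Lemma 3.2,
$$\Psi_{n+1}+\delta\sum_{k\le n+1}e_k\le\Psi_1+K.$$
Thus $\{\Psi_k\}$ is bounded above, and (3.2) shows that $\{\phi_k\}$ is bounded. Hence $\{\Psi_k\}$ is bounded. Since $\sum_{k\le n}q_k\le\Psi_1-\Psi_{n+1}$, (i) follows.

(ii) The same estimate gives $\sum e_k<\infty$. Therefore $d_k\to0$, $g_k\to0$ and $\sum|q_k|<\infty$. For every $z\in H_1$ we have $\Psi_k-\phi_k\to0$. For $z\in\Gamma$, the inequality $\Psi_{k+1}\le\Psi_k+|q_k|$ shows that $\lim\phi_k$ exists. By (3.4) and demiclosedness, $A$ maps every weak cluster point of $\{x_k\}$ into $F(T)$.

Let $x_{k_j}\rightharpoonup\bar x$. We must show that $\bar x\in\Gamma$ without knowing that $\omega_k\to0$. Put $W_k=\|\omega_k\|+\|\omega_{k+1}\|$. By (A3),
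$$\tau_j:=\sum_{k\ge k_j}\lambda_{k+1}W_k^2\to0.$$
As $\sum\lambda_k=\infty$, there is a first index $n_j\ge k_j$ with $W_{n_j}\le\sqrt{\tau_j}+1/j$. Then
$$\sum_{k_j\le k<n_j}\lambda_{k+1}(W_k+W_k^2)\le\sqrt{\tau_j}+\tau_j\to0.\tag{3.7}$$
Pass to a subsequence with $x_{n_j}\rightharpoonup\hat x$. Since $v_{n_j}-x_{n_j}\to0$ and $\alpha(I-U)v_{n_j}=\omega_{n_j+1}\to0$, we have $\hat x\in\Gamma$.

Now use (3.3) with $z=\bar x$. Here $S_k\ge0$ because $A\bar x\in F(T)$, and $-S_k'\le K(W_k+W_k^2)$ because $\{u_k\}$ is bounded. Summing over $k_j\le k<n_j$ and using (3.7), we obtain
$$\|x_{n_j}-\bar x\|^2\le\|x_{k_j}-\bar x\|^2+o(1).$$
On the other hand, $\|x_{n_j}-\hat x\|^2=\|x_{k_j}-\hat x\|^2+o(1)$. The function $x\mapsto\|x-\bar x\|^2-\|x-\hat x\|^2$ is continuous and affine. Subtracting and passing to the weak limits therefore gives $\|\hat x-\bar x\|^2\le-\|\bar x-\hat x\|^2$. Thus $\bar x=\hat x\in\Gamma$, and Lemma 2.2 applies. □

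**Theorem 3.1.** *Assume (A3), $\mu>0$ and $\sum\lambda_k=\infty$. For every admissible problem and all starting points, $\{x_k\}$ converges weakly to a point of $\Gamma$, and*
$$\sum_k\big(\|x_k-x_{k-1}\|^2+\lambda_k\|\omega_k\|^2+\|(I-T)Ay_k\|^2\big)<\infty.$$
*In particular, $\omega_k\to0$ if $\inf\lambda_k>0$.*

*Proof.* Choose $m$ with $\mu_m>0$. Apply Lemmas 3.3 and 3.4, and then (3.1) and (3.4). □

**Theorem 3.2.** *Assume (A3).*

(i) *If $\sum\lambda_k<\infty$, there are an admissible problem in $\mathbb R$ and starting points for which $\{x_k\}$ does not converge to a solution.*

(ii) *If $\mu<0$ and $\inf\lambda_k>0$, there are continuous quasi-nonexpansive operators $U,T$ on $\mathbb R^2$ with $F(U)=F(T)=\{0\}$, and starting points, such that Algorithm 3.1 with $A=I$ satisfies $\|x_k\|\to\infty$.*

*Proof.* (i) Take $A=T=I$, $U=(1-\varepsilon)I$ with $0<\varepsilon<1$, $x_0=x_1=1$ and $\omega_1=0$. Then $\Gamma=\{0\}$ and $d_{k+1}=\beta_kd_k-\lambda_{k+1}\omega_{k+1}$. Fix $\delta\in(0,1]$ with $M\delta\sum\lambda_k\le\frac12$. If $|\omega_j|\le\delta$ for $j\le k$, then
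$$\sum_{j\le k}|d_j|\le\sum_{j\le k}t_j\lambda_j|\omega_j|\le\tfrac12 .$$
It follows that $|\omega_{k+1}|\le\frac32\alpha\varepsilon(1+M)$, which is at most $\delta$ for small $\varepsilon$. By induction, $x_k\ge\frac12$ for all $k$.

(ii) We first construct a divergent trajectory with $S_k,S_k'>0$ for $z=0$, and then fit operators to it.

*Step 1: the first coordinate.* Put $\kappa=-\mu/3$ and fix an integer $L\ge2K_0/\kappa$. Beyond any index there is a finitely supported real sequence $f$ with $N(f)=1$ and $E(f)\le-2\kappa$. By (3.1), the part of $q_k$ that is bilinear in $(f_k,f_{k+1})$ has modulus at most $K_0(e_k+e_{k+1})$. For some residue class of $k$ modulo $L$, these moduli sum to at most $\kappa$.

Cut $f$ between $k$ and $k+1$ for all $k$ in this class. Summed over the pieces, $E$ is at most $-\kappa$ and $N$ equals $1$. Hence some nonzero piece satisfies $E\le-\kappa N$.

We can therefore choose successive disjoint integer intervals $I_j=[m_j,m_j+L]$, with $m_1\geq1$, and sequences $f^j$ supported in $(m_j,m_j+L]$, such that $N(f^j)=1$ and $E(f^j)\le-\kappa$. Let
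$$\{(d_k,w_k)\}=\sum_j\pm f^j,\qquad \xi_0=0,\qquad\xi_k=d_1+\dots+d_k.$$
Choose each sign so that the net change of $\xi$ over $I_j$ and the number $\xi_{m_j}$ have nonpositive product. Then $|\xi_k|\le2L$. Also, $\{w_k\}$ is bounded because $\inf\lambda_k>0$.

The quantities $S_k,S_k'$ formed from the scalar sequences $\{\xi_k\},\{w_k\}$ are bounded and vanish outside $\bigcup I_j$. Let $b_k=2^{-k}-S_k$ and $b_k'=2^{-k}-S_k'$. Then $|b_k|,|b_k'|\le B\chi_k$ for some $B$, where $\chi_k=1$ on $\bigcup I_j$ and $\chi_k=2^{-k}$ elsewhere.

*Step 2: the second coordinate.* For large $R$, let $r_0=r_1=3R$ and $\nu_1=0$, and define
$$\begin{aligned}Y_k&=r_k+\beta_k(r_k-r_{k-1}),&G_k&=\frac{b_k}{Y_k+\sqrt{Y_k^2-b_k/\sigma_k}},\\ V_k&=Y_k-G_k+(1-\lambda_{k+1})\nu_k,&\nu_{k+1}&=\frac{b_k'}{V_k+\sqrt{V_k^2-b_k'/\alpha}},\end{aligned}$$
and $r_{k+1}=Y_k-G_k-\lambda_{k+1}\nu_{k+1}$. These formulas give
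$$2Y_kG_k-G_k^2/\sigma_k=b_k,\qquad 2V_k\nu_{k+1}-\nu_{k+1}^2/\alpha=b_k'.$$
The quantities $S_k$, $S_k'$ and $q_k$ are additive over coordinates. Hence $x_k=(\xi_k,r_k)$ and $\omega_k=(w_k,\nu_k)$ satisfy $S_k=S_k'=2^{-k}$ as long as the recursion is defined.

We claim that, for $R$ large, every step is defined and
$$|G_k|,|\nu_{k+1}|\le B\chi_k/R,\qquad\phi_{k+1}\ge8R^2,\qquad r_{k+1}\ge2R.\tag{3.8}$$
Assume this for the earlier steps. In what follows, $K$ is independent of both $R$ and $k$. Since
$$r_{i+1}-r_i=\beta_i(r_i-r_{i-1})-G_i-\lambda_{i+1}\nu_{i+1},$$
Lemma 2.3 gives $|r_k-r_{k-1}|\le K/R$. For large $R$ we obtain, in turn, $Y_k\ge R$, the bound on $G_k$, $V_k\ge R$, the bound on $\nu_{k+1}$, and $r_{k+1}>0$.

Let $j(k)$ be the number of intervals $I_j$ contained in $[1,k]$. The first coordinate contributes at most $-\kappa j(k)+2K_0$ to $\sum_{i\le k}q_i$. The second contributes at most
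$$K\sum_{i\le k}(G_i^2+\nu_i^2+\nu_{i+1}^2)\le K(j(k)+1)/R^2.$$
Since $\Psi_1=9R^2$, identity (3.3) yields, for large $R$,
$$\Psi_{k+1}\ge9R^2+\kappa j(k)-K(j(k)+1)/R^2-K\ge8R^2+\tfrac\kappa2\,j(k).$$
By (3.2), $\phi_{k+1}\ge8R^2$. Thus $r_{k+1}^2\ge8R^2-4L^2\ge4R^2$, which proves (3.8).

Moreover, $M\phi_k\ge\Psi_k\to\infty$. As $\{d_k\}$ and $\{\omega_k\}$ are bounded, the norms of $x_k$, $y_k$ and $v_k$ all tend to infinity.

*Step 3: the operators.* Each of $S_k,S_k'$ depends continuously on finitely many terms of the trajectory, and each term occurs in finitely many of them. So there are radii in $(0,1]$ within which all $x_k$ and $\omega_k$ may be moved while keeping $S_k,S_k'>0$. Move $x_1,x_2,\dots$ successively to make the $y_k$ pairwise distinct. Then move $\omega_2,\omega_3,\dots$ to make the $v_k$ pairwise distinct. The three norms still tend to infinity.

The inequality $S_k'>0$ means that $\|v_k-\omega_{k+1}/\alpha\|<\|v_k\|$. Choose disjoint closed balls $B_k$, centered at $v_k$ and of radius at most $1$, on which $\|v\|>\|v_k-\omega_{k+1}/\alpha\|$. They form a locally finite family. Take continuous $\psi_k:\mathbb R^2\to[0,1]$ supported in $B_k$ with $\psi_k(v_k)=1$, and put
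$$Uv=\sum_k\psi_k(v)\,(v_k-\omega_{k+1}/\alpha).$$
Then $U$ is continuous, $U0=0$, and $\|Uv\|<\|v\|$ for $v\ne0$. Also, $(I-U_\alpha)v_k=\omega_{k+1}$.

In the same way, $S_k>0$ gives a continuous $T$ with $T0=0$, $\|Ty\|<\|y\|$ for $y\neq0$, and $Ty_k=y_k-g_k/\sigma_k$. By continuity in finite dimension, the problem with $A=I$ is admissible. Since $g_k\ne0$, we have $\gamma_k=\rho_k$ and $\gamma_k(I-T_{\alpha_2})y_k=g_k$. Hence Algorithm 3.1 reproduces the trajectory. □

We next allow $\beta_k$ to depend on the iterates, as in [7]. Let $\mu^0$ be the index obtained by replacing every $\beta_k$ with $0$.

**Theorem 3.3.** *Assume (A3), $\mu^0>0$ and $\sum\lambda_k=\infty$. Then the conclusions of Theorem 3.1 hold for every run on an admissible problem that satisfies (1.4).*

*Proof.* Put $d_1^0=0$ and $d_{k+1}^0=d_{k+1}-\beta_kd_k$. For zero inertia, the sequence $\{(d_k^0,\omega_k)\}$ has the same $g_k$ as the run, and its $q_k$ equals $D_k$. Apply Lemma 3.3 to it, and use $\|d_{k+1}\|^2\le2\|d_{k+1}^0\|^2+2\beta_k\|d_k\|^2$ together with (1.4). For some $\delta>0$, this gives
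$$\sum_{k\le n}D_k\ge2\delta\sum_{k\le n+1}e_k-K.$$

Test $\mu^0>0$ on sequences whose only nonzero entry, at index $k+1$, is $(1,0)$ or $(-\lambda_{k+1},1)$. We find $a_k>0$ and $\lambda_{k+1}<1/\alpha$ for large $k$. Hence $D_k\ge-2M\lambda_{k+1}\|\omega_k\|\|\omega_{k+1}\|$. Since $0\le t_{k+1}-1\le\beta_{k+1}/(1-\eta)$, Young's inequality gives, for large $k$,
$$q_k\ge D_k-\delta e_{k+1}-K\big(\beta_{k+1}\|\omega_k\|^2+\beta_k\|d_k\|^2\big).$$
By (1.4), inequality (3.6) holds, and we conclude as in Theorem 3.1. □

Rule (1.4) permits $\beta_k\equiv0$. By Theorem 3.2, Theorem 3.3 therefore fails if $\mu^0<0$ and $\inf\lambda_k>0$.

We now compute the sign of the index. For numbers $\sigma,\lambda,\beta$, consider the conditions
$$\sigma<1,\qquad\alpha\max\{2-\lambda,\,3\lambda-2\}<1,\tag{3.9}$$
$$\beta(1+\beta)\Lambda_+\le(1-\beta)^2,\qquad\beta\Lambda_-\le1+\beta,\tag{3.10}$$
where
$$\Lambda_+=\frac\sigma{1-\sigma}+\frac{\alpha\lambda}{1-\alpha(2-\lambda)},\qquad\Lambda_-=\frac\sigma{1-\sigma}+\frac{\alpha\lambda}{1-\alpha(3\lambda-2)}.$$

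**Theorem 3.4.** *Let $\beta_k\equiv\beta\in(0,1)$, $\lambda_k\equiv\lambda>0$ and $\sigma_k\equiv\sigma>0$. Then $\{x_k\}$ converges weakly to a solution for every admissible problem and all starting points if and only if (3.9) and (3.10) hold. In that case $\omega_k\to0$.*

*Proof.* Put $a=1/\sigma-1$, $p_k=\lambda\omega_{k+1}$ and $s_k=g_k+p_k=\beta d_k-d_{k+1}$. Define
$$c(\theta)=\frac{1/\alpha-\lambda-2(1-\lambda)\cos\theta}{\lambda},\qquad h(\theta)=\frac{\beta(1+\beta)}{1+\beta^2-2\beta\cos\theta}.$$
Let $f_1=0$ and $N(f)<\infty$, and extend $f$ by zero to $\mathbb Z$. Its Fourier series satisfy $\hat s=(\beta-e^{i\theta})\hat d$, so Parseval's identity gives
$$(1-\beta)E(f)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(a\|\hat g\|^2+c\|\hat p\|^2-h\|\hat s\|^2\big)\,d\theta.\tag{3.11}$$
Condition (3.9) says that $a$, $c(0)$ and $c(\pi)$ are positive. In that case $c>0$ everywhere, and with $\ell=ac/(a+c)$ the integrand equals
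$$(\ell-h)\|\hat s\|^2+\frac{\|a\hat g-c\hat p\|^2}{a+c}.\tag{3.12}$$
Since $1/\ell(0)=\Lambda_+$ and $1/\ell(\pi)=\Lambda_-$, condition (3.10) says that $h\le\ell$ at $0$ and $\pi$.

*Necessity.* If a condition fails, there are $\theta\in\{0,\pi\}$ and real $g,p$ with
$$ag^2+c(\theta)p^2-h(\theta)(g+p)^2<0.$$
Indeed, take $p=0$ if $a\le0$, take $g=0$ if $c(\theta)\le0$, and otherwise take $ag=c(\theta)p$. With $\epsilon=\cos\theta$, let
$$d_k=\epsilon^k\frac{g+p}{\beta-\epsilon},\qquad\omega_k=\epsilon^{k-1}\frac p\lambda$$
on $n$ consecutive indices, and let both vanish elsewhere. All interior terms $q_k$ equal the same negative number, so $E<0$ for large $n$. By translation, $\mu<0$, and Theorem 3.2(ii) applies.

*Sufficiency.* The function $\Phi=1/h-1/a-1/c$ is concave in $\cos\theta\in[-1,1]$ and nonnegative at both endpoints. It is strictly concave if $\lambda\ne1$ and strictly monotone if $\lambda=1$. Hence it is positive at $\cos\theta=0$, and concavity gives
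$$\ell-h=h\ell\,\Phi\ge\delta\sin^2\theta$$
for some $\delta>0$. In particular, $\mu_m\ge0$ for all $m$.

By Lemmas 3.3 and 3.4(i), $\{x_k\}$ is bounded and $\sup_nE(f^{2,n})<\infty$, where $f$ is formed from the iterates. Fix $z\in\Gamma$. As $S_k\ge0$, the sequence $\{g_k\}$ is bounded, and so is $\{p_k\}$. Apply (3.11) and (3.12) to $f^{2,n}$ and let $n\to\infty$. The following two sequences are then square summable, so
$$d_{k+2}-d_k\to0,\qquad ag_k-(\mathcal Cp)_k\to0,\tag{3.13}$$
where $(\mathcal Cp)_k=[(1/\alpha-\lambda)p_k-(1-\lambda)(p_{k-1}+p_{k+1})]/\lambda$.

For each fixed $n$, (3.13) gives $x_{k+2n-1}-x_{k-1}=n(d_k+d_{k+1})+o(1)$. Since $\{x_k\}$ is bounded and $n$ is arbitrary, $d_k+d_{k+1}\to0$. Thus $s_k+s_{k+1}\to0$.

By (3.13), the bounded sequence $P_k=p_k+p_{k+1}$ satisfies $aP_k+(\mathcal CP)_k\to0$. Condition (3.9) gives $a+(1/\alpha-\lambda)/\lambda>2|1-\lambda|/\lambda$, so taking upper limits of norms yields $P_k\to0$.

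From now on, $c$, $h$ and $\ell$ are evaluated at $\pi$. The preceding limits give
$$p_k=\frac{a\,s_k}{a+c}+o(1),\qquad d_k=(1-h)s_k+o(1),$$
$$v_k-v_{k+1}=-d_k+(4\lambda-2)\omega_{k+1}+o(1).$$
Since $\omega_{k+2}=-\omega_{k+1}+o(1)$, it follows that
$$\begin{aligned}0\le\tfrac\lambda2(S_k'+S_{k+1}')&=-\langle d_k,p_k\rangle-(c-1)\|p_k\|^2+o(1)\\&=-\frac a{a+c}\Big(\ell-h+\frac c{a+c}\Big)\|s_k\|^2+o(1).\end{aligned}$$
Hence $s_k\to0$, and $d_k$, $g_k$ and $\omega_k$ tend to zero. By (3.4) and demiclosedness, all weak cluster points of $\{x_k\}$ lie in $\Gamma$.

Finally, (3.3) and (3.5) give $\Psi_{n+1}\le\Psi_m+K_0e_m$ for $n\ge m\ge2$. As $e_m\to0$, the bounded sequence $\{\Psi_k\}$ converges, and so does $\{\phi_k\}$. Lemma 2.2 completes the proof. □

**Corollary 3.1.** *Assume (A3), $\beta_k\to\beta\in[0,1)$, $\lambda_k\to\lambda\ge0$ and $\sum\lambda_k=\infty$, and put $\sigma=\limsup\sigma_k$. If $\lambda=0$, assume also that $\{\lambda_k\}$ is nonincreasing. If (3.9) holds and both inequalities in (3.10) are strict, then $\mu>0$, and Theorem 3.1 applies.*

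*Proof.* Replacing $\sigma_k$ by $\max\{\sigma_k,\sigma\}$ does not increase $E$, so we may assume $\sigma_k\to\sigma$. By Lemma 2.3 and dominated convergence, $t_k\to1/(1-\beta)$. Changing $q_k$ by $o(1)(e_k+e_{k+1})$ does not change the index.

If $\lambda>0$, we may therefore use the limiting constant parameters. Then $\ell>h$ on $[-\pi,\pi]$: this follows from the concavity of $\Phi$ if $\beta>0$, and from $h=0$ if $\beta=0$. So (3.12) is uniformly positive definite in $(\hat d,\hat\omega)$, and $\mu>0$.

If $\lambda=0$, then for real sequences and large $k$, up to an error $o(1)(e_k+e_{k+1})$,
$$(1-\beta)q_k\ge a(\beta d_k-d_{k+1})^2-\beta(1+\beta)d_k^2+\big(\tfrac1\alpha-1\big)\lambda_{k+1}\omega_{k+1}^2-\lambda_k\omega_k^2 .$$
Summation gives $(1-\beta)\mu\ge\min\{a(1-\beta)^2-\beta(1+\beta),\ 1/\alpha-2\}>0$. □

**Remark 3.2.** These results relate to earlier ones as follows.

(i) The hypotheses of [7, Theorem 3.1] imply (3.9), and (3.10) is strict for $\beta=0$. Thus $\mu^0>0$, and Theorem 3.3 contains that theorem.

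(ii) For $\alpha_1<\frac12$ and nonincreasing $\{\lambda_k\}$, the hypothesis $\lim\lambda_k>0$ of [7] can be replaced by $\sum\lambda_k=\infty$ for the weak convergence of $\{x_k\}$. For example, $\lambda_k=1/k$ is allowed. By Theorem 3.2(i), this condition cannot be weakened.

(iii) For $\lambda=1$, the strict form of the first inequality in (3.10) is (1.5) with $\vartheta/(1-\vartheta)=\Lambda_+$. For $\alpha=\frac12$, the restriction on $\lambda$ in (3.9) is $0<\lambda<\frac43$, in agreement with [14].

(iv) The convergence statements apply to the SFP with $U=2P_C-I$ and $T=2P_Q-I$, which are nonexpansive. Then $U_{1/2}=P_C$ and $T_{1/2}=P_Q$.

## 4. Examples

**Example 4.1.** Let $\alpha_1=\alpha_2=\frac12$ and $\rho_k\equiv1$, so that (1.2) uses the directed operators $U_{1/2}$ and $T_{1/2}$. Then $\Lambda_+=2$ and $\Lambda_-=(4-2\lambda)/(4-3\lambda)$. By Theorem 3.4, constant parameters $\beta\in(0,1)$ and $\lambda>0$ give convergence on all admissible problems exactly when
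$$\beta\le\sqrt5-2\qquad\text{and}\qquad\lambda\le\frac4{3+\beta}.$$

The next example shows how far the monotonicity assumption of [7] can be relaxed.

**Example 4.2.** Let $\alpha_1=\frac12$, and let $\{\sigma_k\}$ stay in a compact subset of $(0,1)$.

(i) *If $\frac{2-\sqrt3}3<\liminf\lambda_k\le\limsup\lambda_k<\frac{2+\sqrt3}3$, then $\mu^0>0$. So, under (1.4), the algorithm converges however $\{\lambda_k\}$ oscillates in this range.*

(ii) *For every $\zeta\in(0,\frac{2-\sqrt3}3)$, some periodic sequence $\{\lambda_k\}$ with values in $\{\zeta,\frac13\}$ has $\mu^0<0$. So the algorithm can diverge even without inertia.*

*Proof.* Let $P(\tau,\lambda)=\tau^2-\tau\lambda(2-\lambda)+\lambda^2(1-\lambda)^2$. Then
$$81P(\tfrac19,\lambda)=(3\lambda-1)^2(9\lambda^2-12\lambda+1),$$
and the last factor has roots $(2\pm\sqrt3)/3$.

(i) For large $k$, the $\lambda_k$ lie in a compact interval between these roots. On this interval $P(\frac19,\cdot)<0$ except possibly at $\frac13$, where $P=0$ and $\partial_\tau P=-\frac13$. By compactness, $P(\tau,\cdot)<0$ on the whole interval for some $\tau$ slightly larger than $\frac19$. For real sequences, Young's inequality gives
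$$D_k\ge a_kg_k^2-\frac{P(\tau,\lambda_{k+1})}\tau\,\omega_{k+1}^2+\tau(\omega_{k+1}^2-\omega_k^2).$$
Summing and using $d_{k+1}=-g_k-\lambda_{k+1}\omega_{k+1}$, we get $\mu^0>0$.

(ii) Put $b=\zeta(1-\zeta)$, so that $0<9b<1$. For $k\in\mathbb Z$, take
$$(\lambda_k,\omega_k)=\begin{cases}(\zeta,(9b)^{-k}),&k\le0,\\ (\frac13,2^{-k}),&k\ge1,\end{cases}\qquad d_k=-\lambda_k\omega_k.$$
Then $g_k\equiv0$, and summing the geometric series gives
$$\sum_{k\in\mathbb Z}D_k=\frac{\zeta(2-\zeta)-18b^2}{1-81b^2}-\frac19=-\frac{9P(\frac19,\zeta)}{1-81b^2}<0 .$$
The sum stays negative when $(d_k,\omega_k)$ is truncated to $|k|\le n$ with $n$ large. Repeating the block $\lambda_{-n},\dots,\lambda_{n+1}$ periodically therefore gives $\mu^0<0$, and Theorem 3.2(ii) applies. □

## 5. The conclusion

Under (A3), and with dual weights bounded away from zero, the sign of a nonzero index $\mu$ decides whether the Zhao–Li iteration converges on all admissible problems. When $\mu>0$, the weights may also tend to zero, and $\sum\lambda_k=\infty$ is the exact requirement. For constant parameters with $0<\beta<1$, the convergence region is given exactly by (3.9) and (3.10). For variable parameters, we have not decided the case $\mu=0$, nor the case $\mu<0$ with $\inf\lambda_k=0$ and $\sum\lambda_k=\infty$.

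## References

[1] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009), 587-600.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

[3] A. Moudafi, A note on the split common fixed point problem for quasi-nonexpansive operators, Nonlinear Anal. 74 (2011), 4083-4087.

[4] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[5] P. Chen, J. Huang, X. Zhang, A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration, Inverse Probl. 29 (2013), 025011.

[6] J. Zhao, D. Hou, A self-adaptive iterative algorithm for the split common fixed point problems, Numer. Algor. 82 (2019), 1047-1063.

[7] J. Zhao, Y. Li, A new inertial self-adaptive algorithm for split common fixed-point problems, J. Nonlinear Var. Anal. 5 (2021), 43-57.

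[8] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3-11.

[9] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020), 243-287.

[10] Y. Shehu, A. Gibali, New inertial relaxed method for solving split feasibilities, Optim. Lett. 15 (2021), 2109-2126.

[11] C.C. Okeke, A. Adamu, K.O. Okorie, Strong convergence theorem involving two-step inertial technique without on-line rule for split feasibility problem, J. Nonlinear Model. Anal. 7 (2025), 1307-1331.

[12] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.

[13] M. Wen, Y.-C. Tang, J. Peng, An inertial primal-dual fixed point algorithm for composite optimization problems, arXiv:1604.05299.

[14] Z. Li, M. Yan, A primal-dual algorithm with optimal stepsizes and its application in decentralized consensus optimization, arXiv:1711.06785.

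[15] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57-95.

[16] A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, J. Math. Systems Estim. Control 3 (1993), 301-319.

[17] B. Goujaud, A. Dieuleveut, A. Taylor, Counter-examples in first-order optimization: a constructive approach, IEEE Control Syst. Lett. 7 (2023), 2485-2490.

[18] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591-597.
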